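# The Maximum Rank in the Clarke Generalized Jacobian: A Min–Max Formula for Piecewise Smooth and Semialgebraic Maps, and an Algorithm for Max-Type Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the Clarke generalized Jacobian $\partial F(\bar x)$ of a locally Lipschitz map $F:\mathbf R^n\to\mathbf R^p$ contains a matrix of full rank. For piecewise $C^1$ maps and for semialgebraic maps, we prove that the maximum rank in $\partial F(\bar x)$ equals the minimum of $n-\dim U+\dim V$ over subspaces with $\partial F(\bar x)U\subset V$. The formula holds for all locally Lipschitz maps definable in an o-minimal expansion of the real field if and only if the structure is polynomially bounded. For smooth compositions of maxima of affine functions with rational first-order data, we find an element of maximum rank deterministically. The time is polynomial if the maxima have bounded length and quasi-polynomial in general, and the exponential time hypothesis implies that the quasi-polynomial exponent has the optimal order. In contrast, deciding whether the B-differential of $\min(x,Mx)$ at $0$ contains a nonsingular matrix is NP-complete.

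*Key words:* Nonsmooth equations, Clarke generalized Jacobian, Max-type function, Semialgebraic map, Maximum rank.

## 1. Introduction

Many nonsmooth equations, including those arising from complementarity problems, have a left-hand side of the form

$$F(x)=G\big(x,\max_{j\in J_1}f_{1j}(x),\dots,\max_{j\in J_m}f_{mj}(x)\big), \tag{1.1}$$

where the sets $J_i$ are finite, and $G:\mathbf R^{n+m}\to\mathbf R^p$ and $f_{ij}:\mathbf R^n\to\mathbf R$ are $C^1$. For a locally Lipschitz map, the B-differential $\partial_BF(\bar x)$ is the set of limits of Jacobians $DF(x)$ as $x\to\bar x$. Its convex hull is the Clarke generalized Jacobian $\partial F(\bar x)$ [4].

Gao [13] computed one element of this set for $p=1$, as follows. Let $\bar J_i$ consist of the indices active at $\bar x$ in the $i$-th maximum, keeping one index for each distinct gradient. Put $a_{ij}=\nabla f_{ij}(\bar x)$. Let $A$ and $u_1,\dots,u_m$ be the partial derivatives of $G$ with respect to $x$ and to its last $m$ arguments. A selection $\sigma=(j_1,\dots,j_m)$, $j_i\in\bar J_i$, determines a matrix and a system of inequalities:

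$$M_\sigma=A+\sum_{i=1}^m u_ia_{ij_i}^T,\qquad \mathrm L_\sigma:\quad (a_{it}-a_{ij_i})^Ty<0\quad\forall\, t\in\bar J_i\setminus\{j_i\},\ i=1,\dots,m.$$

**Theorem 1.1.** [13] *If $\mathrm L_\sigma$ is consistent, then $M_\sigma\in\partial_BF(\bar x)$.*

The argument works for every $p$. If $y$ solves $\mathrm L_\sigma$, then near $\bar x+ty$, for small $t>0$, each index attaining the $i$-th maximum has gradient $a_{ij_i}$ at $\bar x$. One then takes a limit along points where all the maxima are differentiable.

Gao finds a consistent selection with a number of tests governed by $\sum_i\operatorname{card}\bar J_i$ instead of $\prod_i\operatorname{card}\bar J_i$. One element can also be computed for vector-valued maps [14, 15] and for general compositions [20], and the whole B-differential of $\min(x,Mx)$ is studied in [7].

A Newton step, however, needs a *nonsingular* element. Classical theory assumes that every element is nonsingular [26], while a recent method for semidefinite programming relies on the existence of just one [9]. We ask when such an element exists, what prevents it otherwise, and how to find it.

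For a nonempty convex set $K$ of $p\times n$ matrices, put

$$r(K)=\max_{M\in K}\operatorname{rank}M,\qquad \gamma(K)=\min\{\,n-\dim U+\dim V \mid MU\subset V\ \ \forall M\in K\,\},$$

where $U\subset\mathbf R^n$ and $V\subset\mathbf R^p$ are subspaces. Clearly $r(K)\le\gamma(K)$. The number $\gamma$ is the noncommutative rank [11], which is computable in deterministic polynomial time [19]. Doing the same for $r$ is Edmonds' problem [8]. Lovász [21] proved $r=\gamma$ for spaces spanned by rank-one matrices, generalizing König's theorem, but equality fails in general. Moreover, every nonempty compact convex set of matrices is the Clarke Jacobian of some Lipschitz map [2]. So any positive answer must use more than the Lipschitz property near $\bar x$.

The main result, Theorem 2.1, is that

$$r(\partial F(\bar x))=\gamma(\partial F(\bar x)) \tag{1.2}$$

for every piecewise $C^1$ map, in particular for (1.1), and for every locally Lipschitz semialgebraic or subanalytic map. Thus, if such a square system has no nonsingular generalized Jacobian, then $k$ independent combinations of its equations involve, to first order, only $k-1$ combinations of its unknowns. A global version holds for all Lipschitz maps on $\mathbf R^n$. Theorem 2.2 identifies exactly the o-minimal structures in which (1.2) is valid.

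Section 3 treats (1.1) algorithmically. Define

$$\partial_1F(\bar x)=\operatorname{co}\{M_\sigma\mid \mathrm L_\sigma\text{ is consistent}\}\subset\partial F(\bar x).$$

If the $f_{ij}$ are affine, these $M_\sigma$ form the whole B-differential [27, Ch. 4], and $\partial_1F(\bar x)=\partial F(\bar x)$. For nonlinear $f_{ij}$ the inclusion may be strict, and our algorithm maximizes the rank only over $\partial_1F(\bar x)$. First derivatives cannot certify a larger set, since linearizing the $f_{ij}$ leaves those derivatives unchanged.

Several ingredients are known. The link between rank-one matrices, jumps of gradients and ellipticity comes from the theory of microstructure [1, 24], and Lemma 2.3 is a parametric form of a standard fact there. Lemma 2.1 uses a perturbation argument of Flanders [10]. Lemma 3.1 splits on frequent and rare constraints, as Fredman and Khachiyan do [12], and Lemma 3.2 is classical [18, 21]. To our knowledge, formula (1.2), its exact o-minimal range, and the complexity results for the rank problem are new.

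## 2. Rank Formula and Some Theorems

We isolate a property of matrix sets that forces $r=\gamma$, and then verify it for three classes of maps. Write $\operatorname{dir}K=\operatorname{span}(K-K)$.

**Definition 2.1.** *For subspaces $U\subset\mathbf R^n$ and $V\subset\mathbf R^p$, let $\pi_V:\mathbf R^p\to\mathbf R^p/V$ be the quotient map. The set $K_{U,V}=\{\pi_VM|_U\mid M\in K\}$ is a compression of $K$. We say that $K$ has property (R) if, for all $U$ and $V$, either $K_{U,V}$ is a singleton or $\operatorname{dir}K_{U,V}$ contains a map of rank one.*

**Lemma 2.1.** *If a nonempty convex set $K$ has property (R), then $r(K)=\gamma(K)$.*

*Proof.* Passing to the affine hull changes neither $\gamma$ nor property (R). It does not change $r$, because a minor that vanishes on $K$ vanishes on its affine hull. So let $K$ be an affine space, and write $r=r(K)$. We prove $\gamma(K)\le r$ by induction on $n+p$.

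If $K=\{M\}$, take $U=\ker M$ and $V=0$. Otherwise $\operatorname{dir}K$ contains a nonzero matrix $bc^T$. Let $M\in K$ have rank $r$. If $b\notin\operatorname{Im}M$ and $c\notin\operatorname{Im}M^T$, then $M+bc^T\in K$ has rank $r+1$, which is impossible. Hence every $M\in K$, of whatever rank, satisfies

$$\operatorname{rank}\begin{pmatrix}M& b\end{pmatrix}\le r\qquad\text{or}\qquad \operatorname{rank}\begin{pmatrix}M\\ c^T\end{pmatrix}\le r .$$

Each condition defines an algebraic subset of $K$. An affine space is not the union of two proper algebraic subsets, so one condition holds throughout $K$.

In the first case let $K'=K_{\mathbf R^n,\mathbf Rb}$, and in the second let $K'=K_{c^\perp,0}$. In either case $r(K')\le r-1$ and $\gamma(K)\le\gamma(K')+1$. A compression of $K'$ is a compression of $K$, so $K'$ has property (R). By induction $\gamma(K')\le r-1$. ∎

A map is *piecewise $C^1$* near $\bar x$ if it is a continuous selection of finitely many $C^1$ maps there.

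**Lemma 2.2.** *If $F$ is piecewise $C^1$ near $\bar x$, then $\operatorname{dir}\partial F(\bar x)$ is spanned by rank-one matrices. Consequently $\partial F(\bar x)$ has property (R).*

*Proof.* By [27, Ch. 4], near $\bar x$ the map $F$ is a selection of $C^1$ maps $F_\sigma$, $\sigma\in\Sigma$, such that $\bar x\in\operatorname{cl}\operatorname{int}\{F=F_\sigma\}$ for each $\sigma$, and

$$\partial F(\bar x)=\operatorname{co}\{DF_\sigma(\bar x)\mid\sigma\in\Sigma\}.$$

Join $\sigma$ and $\tau$ if $DF_\sigma(\bar x)-DF_\tau(\bar x)$ has rank at most one. It suffices to show that this graph is connected.

Suppose $\Sigma$ splits into nonempty parts $\Sigma_1,\Sigma_2$ with no edge between them. For $\sigma\in\Sigma_1$ and $\tau\in\Sigma_2$, two components of $F_\sigma-F_\tau$ have independent gradients on a small open ball $B$ about $\bar x$. So $\{F_\sigma=F_\tau\}\cap B$ lies in a relatively closed submanifold of codimension two. Removing these finitely many submanifolds from $B$ leaves a connected dense open subset $B'$.

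The two sets $\{x\in B'\mid F(x)=F_\sigma(x)\text{ for some }\sigma\in\Sigma_k\}$, $k=1,2$, are nonempty, disjoint and closed in $B'$, and they cover $B'$. This is a contradiction.

Finally, a compression of a rank-one matrix has rank at most one, which gives (R). ∎

In the next two lemmas we write $x=(u,w)\in\mathbf R^k\times\mathbf R^{n-k}$, and $D_u$ is the partial Jacobian.

**Lemma 2.3.** *Let $L\subset\mathbf R^{p\times k}$ be a subspace containing no rank-one matrix. If $H:\mathbf R^n\to\mathbf R^p$ is Lipschitz and $D_uH\in L$ almost everywhere, then $H(u,w)=Bu+b(w)$ for a constant matrix $B$.*

*Proof.* The hypotheses survive mollification and the conclusion survives the limit, so assume that $H$ is smooth. Let $P$ be the orthogonal projection onto $L^\perp$. Fix $w$ and put $h=H(\cdot,w)$.

The Fourier transform of the equation $P\,Dh=0$ is $S(\xi)\hat h=0$, where $S(\xi)a=P(a\xi^T)$. For $\xi\ne0$ the real linear map $S(\xi)$ is injective, since $L$ contains no rank-one matrix. It therefore has the left inverse $(S^TS)^{-1}S^T$, which is smooth away from $0$. Hence the tempered distribution $\hat h$ is supported at $0$, and $h$ is a polynomial. Being Lipschitz, $h$ is affine.

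Thus $H(u,w)=B(w)u+b(w)$. For fixed $w,w'$, the difference $H(u,w)-H(u,w')$ is bounded in $u$. Hence $B(w)=B(w')$. ∎

We refer to [6] for o-minimal expansions of the real field; definability allows real parameters. Such a structure is *polynomially bounded* if every definable function of one variable is eventually bounded by a power. The semialgebraic sets and the globally subanalytic sets are examples. Besides definable choice and the existence of one-sided limits, we use the following fact.

**Uniform asymptotics** [22; 6, §4]. *Let $\rho(c,s)>0$ be definable in a polynomially bounded structure. There is a finite set $\Lambda\subset\mathbf R$ such that, for each $c$, the quotient $\rho(c,s)/s^\lambda$ has a finite positive limit as $s\downarrow0$ for some $\lambda\in\Lambda$.*

**Lemma 2.4.** *If $F$ is Lipschitz near $\bar x$ and definable in a polynomially bounded o-minimal structure, then $\partial F(\bar x)$ has property (R).*

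*Proof.* Take $\bar x=0$ and $K=\partial F(0)$. Fix $U,V$ such that $L=\operatorname{dir}K_{U,V}$ contains no rank-one map. We must show that $K_{U,V}$ is a singleton.

Choose coordinates with $U=\mathbf R^k\times\{0\}$. Let $\tilde F$ be $\pi_VF$ minus a linear map, chosen so that the corresponding translate of $K_{U,V}$ lies in $L$. This translate is the convex hull of the limits of $D_u\tilde F(x)$ as $x\to0$ through points where $F$ is differentiable. In particular,

$$\operatorname{dist}(D_u\tilde F(x),L)\to0\quad\text{as }x\to0. \tag{2.1}$$

For small $t>0$, let $Q(x,t)$ be the matrix with columns $(\tilde F(x+te_j)-\tilde F(x))/t$, $j=1,\dots,k$. It is bounded, continuous and definable.

We first prove that $Q$ does not distinguish comparable scales. If $x_\nu\to0$, $t_\nu\downarrow0$ and $t'_\nu/t_\nu\to\theta\in(0,\infty)$, then

$$Q(x_\nu,t_\nu)-Q(x_\nu,t'_\nu)\to0. \tag{2.2}$$

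Indeed, the maps

$$H_\nu(z)=\big(\tilde F(x_\nu+t_\nu z)-\tilde F(x_\nu)\big)/t_\nu$$

are uniformly Lipschitz on balls exhausting $\mathbf R^n$. Every subsequence has a further subsequence converging locally uniformly to a Lipschitz map $H$, and the derivatives converge as distributions. By (2.1), $D_uH\in L$ almost everywhere. Lemma 2.3 gives $H(u,w)=Bu+b(w)$. Both matrices in (2.2) converge to $B$ along this subsequence, which proves (2.2).

Now suppose that $K_{U,V}$ is not a singleton. The limit of $Q(0,t)$ as $t\downarrow0$ exists, and some limit of $D_u\tilde F(x)$ differs from it. Let $\varphi(x,t)$ be an entry of $Q$ in which they differ, with respective values $\alpha\ne\beta$.

For every small $s>0$ there are $x$, $t_1$, $t_2$ with

$$|x|<s,\qquad 0<t_1,t_2<s,\qquad |\varphi(x,t_1)-\alpha|<s,\qquad |\varphi(x,t_2)-\beta|<s.$$

To see this, first choose $t_1$ with $|\varphi(0,t_1)-\alpha|<s$. Next choose a point of differentiability $x$ so close to $0$ that this inequality persists, and such that the relevant entry of $D_u\tilde F(x)$ is within $s$ of $\beta$. Finally take $t_2$ small. By definable choice, we may take $x,t_1,t_2$ to be definable functions of $s$.

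For $c$ strictly between $\alpha$ and $\beta$, let $\rho(c,s)$ be the least $t$ between $t_1(s)$ and $t_2(s)$ with $\varphi(x(s),t)=c$. Put $\rho(c,s)=1$ if there is none. For fixed $c$ and all small $s$, such a $t$ exists by the intermediate value theorem.

The function $\rho$ is positive and definable. By uniform asymptotics, two distinct values $c,c'$ share the same exponent, so $\rho(c',s)/\rho(c,s)$ has a finite positive limit. Then (2.2) yields

$$c-c'=\varphi(x(s),\rho(c,s))-\varphi(x(s),\rho(c',s))\to0,$$

a contradiction. ∎

**Theorem 2.1.** *The equality $r(K)=\gamma(K)$ holds in each of the following cases:*

*(a) $K=\partial F(\bar x)$, where $F$ is piecewise $C^1$ near $\bar x$;*

*(b) $K=\partial F(\bar x)$, where $F$ is Lipschitz near $\bar x$ and definable in a polynomially bounded o-minimal structure;*

*(c) $K$ is the convex hull of all Jacobians of a map $F$ that is Lipschitz on the whole of $\mathbf R^n$.*

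*Proof.* By Lemma 2.1 it suffices to check (R). Lemmas 2.2 and 2.4 do this in cases (a) and (b).

In case (c), suppose that $\operatorname{dir}K_{U,V}$ contains no rank-one map. Apply Lemma 2.3 to $\pi_VF$ minus a suitable linear map. It shows that $\pi_VF$ is affine on every coset of $U$, with the same linear part. So $K_{U,V}$ is a singleton. ∎

**Corollary 2.1.** *Let $p=n$. In cases (a) and (b), all elements of $\partial F(\bar x)$ are singular if and only if there are subspaces with $\dim U>\dim V$ such that*

$$\operatorname{dist}\big(F(x+h)-F(x),V\big)=o(|h|)\qquad (x\to\bar x,\ h\to0,\ h\in U). \tag{2.3}$$

*In case (c), all elements of $K$ are singular if and only if, after invertible linear changes of coordinates in the domain and range, some $k\ge1$ components of $F$ depend on at most $k-1$ variables.*

*Proof.* By Theorem 2.1, all elements are singular exactly when $KU\subset V$ for some $U,V$ with $\dim U>\dim V$.

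In cases (a) and (b), this inclusion implies (2.3) by the mean value theorem and upper semicontinuity of $\partial F$ [4, §2.6]. Conversely, (2.3) gives $\pi_VDF(x)|_U\to0$ as $x\to\bar x$.

In case (c), the inclusion says that $\pi_VF$ is constant along $U$. Take $k=n-\dim V$. ∎

**Corollary 2.2.** *In each case of Theorem 2.1, given rational matrices with the same affine hull as $K$, one can compute $r(K)$ and a minimizing pair $(U,V)$ in deterministic polynomial time.*

*Proof.* The algorithm of [19] computes the noncommutative rank of the span of rational matrices, together with such a pair, in polynomial time. This rank is unchanged by field extension, so it equals $\gamma(K)$. ∎

Polynomial boundedness is exactly the right hypothesis in (b).

**Theorem 2.2.** *Formula (1.2) holds for all locally Lipschitz maps definable in a given o-minimal expansion of the real field if and only if the structure is polynomially bounded.*

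*Proof.* Only necessity remains. A structure that is not polynomially bounded defines the exponential function [23]. Let $S_iy=e_i\times y$ for $y\in\mathbf R^3$. Near the origin of $\mathbf R^3\times\mathbf R^3$, define

$$F(t,y)=(t,E(t,y)),\qquad E(t,y)=\sum_{i=1}^3|y|^{t_i^2}S_iy,\qquad E(t,0)=0.$$

The map $E$ is continuous and definable. For $0<|y|<1$,

$$D_yE=\sum_i|y|^{t_i^2}S_i+O(|t|^2),\qquad D_tE=O(|y|\,|\log|y||).$$

Hence $F$ is Lipschitz near $0$. At $y=0$ one has $D_tE=0$ and $D_yE=\sum_{i:\,t_i=0}S_i$.

Taking $|y|=e^{-s}$ and $t_i^2=c_i/s$, with $c_i\ge0$ and $s\to\infty$, gives

$$\partial F(0)=\Big\{\operatorname{diag}\Big(I,\sum_i\lambda_iS_i\Big)\ \Big|\ \lambda\in[0,1]^3\Big\}.$$

Skew-symmetric matrices of order three are singular, so $r(\partial F(0))=5$.

Suppose $\partial F(0)U\subset V$, and let $U_1,U_2$ be the two projections of $U$. Then $V\supset U_1\oplus\sum_iS_iU_2$. If $\dim U_2=0,1,2,3$, the second summand has dimension $0,2,3,3$, respectively. Thus $\dim V\ge\dim U$, and $\gamma(\partial F(0))=6$. ∎

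## 3. Algorithm and Its Complexity

We return to (1.1) and assume that $A$, $u_i$ and $a_{ij}$ are rational. Put

$$N=\sum_i\operatorname{card}\bar J_i,\qquad q=\max\{2,\max_i\operatorname{card}\bar J_i\}.$$

The hyperplanes $(a_{ij}-a_{it})^\perp$, $j\ne t$, divide $\mathbf R^n$ into open *cells*. Each cell $C$ determines a consistent selection, whose matrix we denote by $M_C$. Every consistent selection arises in this way.

The map $y\mapsto Ay+\sum_iu_i\max_ja_{ij}^Ty$ is continuous and equals $M_Cy$ on $C$. Therefore

$$\operatorname{rank}(M_C-M_{C'})\le1\quad\text{if }C\text{ and }C'\text{ share a facet}. \tag{3.1}$$

There may be exponentially many cells, and contributions from different maxima may cancel. The following lemma detects such cancellation.

**Lemma 3.1.** *Let $\varphi=\sum_{k=1}^Nc_k\mathbf 1_{K_k}$, where $c_k\in\mathbf Q$ and each $K_k$ is given by at most $q$ strict homogeneous rational linear inequalities, $q\ge2$. In time $N^{O(\log q)}$ times a polynomial in the input length, one can find a cell of the defining hyperplanes on which $\varphi\neq0$, or determine that none exists.*

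*Proof.* We decide, more generally, whether $\varphi=0$ almost everywhere on a nonempty open polyhedral cone $\Omega$ of a subspace $E$. For $E=\{0\}$ this means evaluating $\varphi(0)$.

Delete the terms that miss $\Omega$, and let $N$ be the number remaining. If $N=0$, answer yes. Call an open halfspace of $E$ *heavy* if it is a defining halfspace of at least $N/3$ terms. There are at most $3q$ heavy halfspaces. Perform three kinds of checks.

1. For each heavy halfspace whose open opposite $S^-$ meets $\Omega$, test $\varphi$ recursively on $\Omega\cap S^-$. At most $2N/3$ terms survive.

2. Let $H=\{h=0\}$ be a defining hyperplane that meets $\Omega$ and has no heavy side. The jump of $\varphi$ across $H$ is, almost everywhere on $H$,
$$\sum_k\pm c_k\mathbf 1_{K_k^H}.$$
Here $k$ runs over the $N_H<2N/3$ terms having $\pm h>0$ as a defining halfspace, and $K_k^H\subset H$ is given by their inequalities not proportional to $h$. Test this jump recursively on $\Omega\cap H$.

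3. Let $\Omega'$ be the intersection of $\Omega$ with all heavy halfspaces. If it is nonempty, check that $\varphi$ vanishes at one point of $\Omega'$ lying on no defining hyperplane.

Answer yes if all checks pass. They certainly pass if $\varphi=0$ almost everywhere.

Conversely, suppose they pass. The first kind shows that $\varphi=0$ almost everywhere outside $\Omega'$. No hyperplane with a heavy side meets $\Omega'$, so the second kind shows that all jumps inside $\Omega'$ vanish. The cells of the convex set $\Omega'$ are connected through facets, so $\varphi$ is almost everywhere constant there. The third check shows that this constant is zero.

Let $c=\lceil\log_{3/2}(9q)\rceil$. We claim that at most $N^c$ calls retain a term after deletion. This is clear for $N=1$. For $N\ge2$, induction and $\sum_HN_H\le qN$ bound the number by

$$1+3q(2N/3)^c+qN(2N/3)^{c-1}=1+\tfrac92q(2/3)^cN^c\le N^c.$$

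Each call involves polynomially many linear feasibility problems and subcalls. All subspaces and cones are described by the original linear forms, so bit lengths remain polynomial.

To obtain a cell, process the defining hyperplanes one at a time, always retaining a side on which $\varphi$ is not almost everywhere zero. ∎

**Lemma 3.2.** (cf. [18, 21]) *Given rational $M_0$ and rank-one matrices $R_k=b_kc_k^T$, $k=1,\dots,s$, one can find in polynomial time a vector $t\in\{0,1\}^s$ maximizing $\operatorname{rank}(M_0+\sum_kt_kR_k)$ over $\mathbf R^s$.*

*Proof.* Let $B$ and $C$ have columns $b_k$ and $c_k$. Taking a Schur complement gives

$$s+\operatorname{rank}\Big(M_0+\sum_kt_kR_k\Big)=\operatorname{rank}\begin{pmatrix}M_0&B\\-\operatorname{diag}(t)C^T&I_s\end{pmatrix}.$$

The $k$-th lower row is $(0,e_k^T)-t_k(c_k^T,0)$. By matroid intersection, find a largest linearly independent family consisting of upper rows and at most one of $(0,e_k^T)$, $(c_k^T,0)$ for each $k$. Multilinearity of minors shows that its size bounds the displayed rank for every $t$.

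Fix a nonzero maximal minor of this family. Set $t_k=0$ unless $(c_k^T,0)$ was chosen. Replace each chosen $(c_k^T,0)$ in turn by the actual $k$-th lower row. The minor is affine in $t_k$ with nonzero slope, so $t_k=0$ or $t_k=1$ keeps it nonzero. The bound is thus attained. ∎

**Algorithm 3.1.**

**Step 0** Compute $\bar J_i$, $A$, $u_i$ and $a_{ij}$. Find one cell $C_0$. Set $\mathcal M=\{M_{C_0}\}$ and $\mathcal R=\emptyset$.

**Step 1** For each $\ell$ in a basis of the linear functionals annihilating $\mathcal R$, use Lemma 3.1 to look for a cell $C$ with $\ell(M_C-M_{C_0})\ne0$. If there is none for any $\ell$, go to Step 3.

**Step 2** Walk from $C_0$ to $C$ through cells sharing facets. Find consecutive cells $C',C''$ with $\ell(M_{C''}-M_{C'})\ne0$. Add this difference to $\mathcal R$, add both matrices to $\mathcal M$, and return to Step 1.

**Step 3** By Lemma 3.2, find $M^*\in M_{C_0}+\operatorname{span}\mathcal R$ of maximum rank $r$. Write $M^*=\sum_k\lambda_kM_k$ with $\sum_k\lambda_k=1$, where $\mathcal M=\{M_1,\dots,M_l\}$.

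**Step 4** Let $\bar M$ be the average of $\mathcal M$ and put $\tau_0=(1+l\max_k|\lambda_k|)^{-1}$. Among $\tau=\tau_0/j$, $j=1,\dots,r+1$, find one for which $(1-\tau)\bar M+\tau M^*$ has rank $r$. Output this matrix.

**Theorem 3.1.** *For rational first-order data, Algorithm 3.1 returns an element of $\partial F(\bar x)$ that belongs to $\partial_1F(\bar x)$ and has maximum rank there. If the $f_{ij}$ are affine, it has maximum rank in $\partial F(\bar x)$. The running time is $(N+1)^{O(\log q)}$ times a polynomial in the length of the data. In particular, it is polynomial for bounded $q$.*

*Proof.* Let $K_{ij}=\{y\mid(a_{it}-a_{ij})^Ty<0\ \ \forall t\ne j\}$. For $y\in C$,

$$M_C=A+\sum_{i,j}\mathbf 1_{K_{ij}}(y)\,u_ia_{ij}^T .$$

Hence Step 1 is an instance of Lemma 3.1 with $N+1$ terms.

In Step 2, some facet of the current cell separates it from $C$, unless the two cells coincide. Crossing that facet reduces the number of separating hyperplanes by one. The walk therefore has polynomial length and can be found by linear programming.

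By (3.1), the new element of $\mathcal R$ has rank one. It enlarges $\operatorname{span}\mathcal R$, so Step 2 is executed at most $np$ times. On entering Step 3, every $M_C$ lies in $M_{C_0}+\operatorname{span}\mathcal R$. Thus

$$\operatorname{aff}\partial_1F(\bar x)=M_{C_0}+\operatorname{span}\mathcal R=\operatorname{aff}\mathcal M.$$

In Step 4, all weights $(1-\tau)/l+\tau\lambda_k$ are nonnegative, so each candidate lies in $\partial_1F(\bar x)$. A nonzero minor of $M^*$ of order $r$ gives a nonzero polynomial in $\tau$ of degree at most $r$. One of the $r+1$ candidates therefore has rank $r$. ∎

The exponential time hypothesis, together with the sparsification lemma, implies that satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ [16, 17].

**Theorem 3.2.** *Assume the exponential time hypothesis. No algorithm decides in time $S^{o(\log S)}$, where $S$ is the input length, whether $\partial F(0)$ contains a nonsingular matrix. This holds for square systems (1.1) with $G$ and all $f_{ij}$ linear.*

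*Proof.* Split the $\mu$ clauses of a formula into $k=O(\sqrt\mu)$ groups of $O(\sqrt\mu)$ clauses each. Let $W_t$ be the set of assignments to the variables of group $t$ that satisfy that group. We may assume that these sets are nonempty, and we regard them as disjoint. Two assignments *conflict* if they disagree on a variable.

Introduce a variable $y_0$ and a variable $y_v$ for each $v\in\bigcup_tW_t$. Put

$$h_t=\max_{v\in W_t}y_v,\qquad h_0=\max\big(\{y_0\}\cup\{(y_v+y_w)/2\mid v,w\text{ conflict}\}\big),$$

$$\varphi=\min_{1\le t\le k}\max(h_0,h_t)-h_0\ \ge0 .$$

If $\varphi(y)>0$, choose a maximizer $v_t\in W_t$ for each $t$. Then $y_{v_t}>h_0$ for all $t$, so no two chosen assignments conflict and the formula is satisfiable. Conversely, a satisfying assignment determines such a family $(v_t)$. At its indicator vector, with $y_0=0$, we have $h_t=1$ for $t\ge1$ and $h_0\le1/2$, so $\varphi>0$.

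Inclusion–exclusion gives

$$\varphi=\sum_{\emptyset\ne T\subset\{1,\dots,k\}}(-1)^{|T|+1}\max\big(h_0,\max_{t\in T}h_t\big)-h_0 .$$

Thus $F(y)=(\varphi(y),(y_v)_v)$ has the form (1.1), with $S=2^{O(\sqrt\mu)}$.

By positive homogeneity, $\partial F(0)$ is the convex hull of all Jacobians of $F$. It contains a nonsingular matrix exactly when $\partial\varphi/\partial y_0$ is somewhere nonzero. Since $\varphi$ vanishes when $y_0$ is large relative to the other variables, this means $\varphi\not\equiv0$. The supposed algorithm would therefore decide satisfiability in time $2^{o(\mu)}$. ∎

**Remark.** Take single clauses as groups and leave $\varphi$ in its nested form. The same reduction then shows that the problem is NP-hard for nested maxima and minima; compare the hardness of testing differentiability in [3]. So the restriction to the form (1.1) in Theorem 3.1 matters.

Taking convex combinations also matters. For $\min(x,Mx)$, with the minimum taken componentwise, Theorem 3.1 gives a polynomial algorithm. For the B-differential of the same map the problem is hard. Our reduction is in the spirit of those for interval matrices and P-matrices [5, 25].

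**Theorem 3.3.** *Given an integer matrix $M$, it is NP-complete to decide whether the B-differential of $x\mapsto\min(x,Mx)$ at $0$ contains a nonsingular matrix. This holds even if $M$ is written in unary.*

*Proof.* A consistent selection with nonsingular matrix is a certificate. For hardness, take a graph with at least one edge and an integer $\kappa\ge1$. We ask whether its maximum cut size $\kappa^*$ is at least $\kappa$. Put

$$\psi(a,c)=|a+c|+|a-c|-2|a|=2(|c|-|a|)_+ .$$

Use a variable $z$, a variable $y_i$ for each vertex, and a variable $w_e$ for each edge $e=\{i,j\}$. Write $\eta=(z,y,w)$, and let $g(\eta)$ be the square map with components

$$\psi(y_i,z),\qquad \psi(w_e,y_i-y_j),\qquad \psi\Big((2\kappa-1)z,\sum_ew_e\Big).$$

Call $\eta$ *generic* if none of the linear forms inside the absolute values of $g$ vanishes at $\eta$.

Suppose $Dg(\eta)$ is nonsingular at a generic point. No row is zero, so

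$$|y_i|<|z|,\qquad |w_e|<|y_i-y_j|,\qquad (2\kappa-1)|z|<\Big|\sum_ew_e\Big|. \tag{3.2}$$

The convex function $\sum_e|y_i-y_j|$ has maximum $2\kappa^*|z|$ on the cube $|y_i|\le|z|$. Hence $\kappa^*\ge\kappa$.

Conversely, let $\kappa^*\ge\kappa$. Take $z=1$, take distinct $y_i\in(-1,1)$ close to the signs of a maximum cut, and take $w_e>0$ slightly below $|y_i-y_j|$. Then (3.2) holds, and it persists at a nearby generic point. A vector $(z',y',w')$ in the kernel of $Dg$ there satisfies

$$y_i'=\pm z',\qquad w_e'=\pm(y_i'-y_j'),\qquad \sum_ew'_e=\pm(2\kappa-1)z'.$$

The last sum is an even multiple of $z'$. So $z'=0$, and the whole vector vanishes.

It remains to change the form of $g$. Using $|t|=t_++(-t)_+$ and $t=t_+-(-t)_+$, write

$$g(\eta)=\eta-P(Z\eta)_+.$$

Here $P$ and $Z$ are integer matrices of polynomial size with polynomially bounded entries. The rows of $Z$ are nonzero. The matrix $P$ is surjective, since the term $\eta$ contributes the unit vectors as columns.

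Put $M=I-ZP$, so that $\min(x,Mx)=x-(ZPx)_+$. Its limiting Jacobians at $0$ are the matrices $I-\Delta ZP$, where $\Delta$ is the diagonal $0$–$1$ matrix recording the positive entries of a vector $Z\eta$ with no zero entry. Finally,

$$\det(I-\Delta ZP)=\det(I-P\Delta Z)=\det Dg(\eta).$$

So one of these Jacobians is nonsingular exactly when $\kappa^*\ge\kappa$. ∎

**Example 3.1.** Let $F(x)=(\psi(x_1,x_2),\psi(x_2,x_1))$ and $\bar x=0$. This map has the form (1.1), with four maxima of two linear functions each. On each of its eight cells one component vanishes, so every consistent selection gives a singular matrix.

The consecutive cells containing $(1,2)$, $(2,1)$ and $(2,-1)$ give

$$M_1=\begin{pmatrix}-2&2\\0&0\end{pmatrix},\qquad M_2=\begin{pmatrix}0&0\\2&-2\end{pmatrix},\qquad M_3=\begin{pmatrix}0&0\\2&2\end{pmatrix}.$$

The differences $M_2-M_1$ and $M_3-M_2$ have rank one, as (3.1) requires. The affine combination $M_1+(M_3-M_2)$ is nonsingular, so $r(\partial F(0))=\gamma(\partial F(0))=2$. Explicitly,

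$$\tfrac13(M_1+M_2+M_3)=\tfrac13\begin{pmatrix}-2&2\\4&0\end{pmatrix}$$

is a nonsingular element of $\partial F(0)$.
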